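# Instrumental Variable Regression via Empirical Risk Minimization: Uniqueness and Limits of the Kernel Maximum Moment Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel maximum moment restriction (MMR) turns instrumental variable (IV) regression from a minimax problem into empirical risk minimization (ERM) with a loss on pairs of observations. We determine how far this reduction can be improved. First, the MMR loss is the only pairwise loss whose risk is always minimized by the structural function. Second, no loss on a bounded number of observations can replace the minimax problem. For a class of $2d$ functions with a known first stage, every loss on $m$ observations needs $\Omega(md^{1/m})$ samples, whereas the minimax estimator needs $O(\log d)$. The exponent is attained for every even $m$. Lastly, with one relevant instrument among $d$ and concentration parameter $\kappa$, we find the exact order of the best achievable error. It is $\kappa^{-1/2}+d/\kappa$ for the V-statistic with the best kernel, $\kappa^{-1/2}+\sqrt d/\kappa$ for the U-statistic, and $\kappa^{-1/2}+\sqrt{d/\kappa^m}$ for losses on $m\ge2$ observations.

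## 1 Introduction

Instrumental variables identify causal effects when treatment and outcome are confounded. In nonlinear models they supply infinitely many moment conditions. A common way to enforce these is to let an adversary search for the most violated one, which leads to a minimax problem (Lewis and Syrgkanis, 2018; Dikkala et al., 2020).

Zhang, Imaizumi, Schölkopf and Muandet (2023) remove the adversary by restricting it to the unit ball of a reproducing kernel Hilbert space (RKHS). Their method, MMR-IV, minimizes a U- or V-statistic over an arbitrary function class. They prove consistency and asymptotic normality, and they leave open the optimal choice of kernel and the practical use of the U-statistic.

In this paper, we ask what can be gained by choosing a better kernel, a better pairwise loss, or a loss that reads more observations at a time. Our contributions are the following.

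1. We prove that the kernel is the only freedom in a valid pairwise loss, and that no nontrivial single-observation loss is valid. We assume no regularity of the loss.
2. We show that ERM with any loss of fixed order needs a sample size polynomial in the size of the function class, and we find the exponent. This holds even for kernels learned from all treatments and instruments. Under a low-entropy condition, ERM can be limited to a logarithmic rate while the minimax estimator converges polynomially.
3. In a sparse many-instrument model, we give matching upper and lower bounds for the best V-statistic, the best U-statistic and the best objective of every higher order. The lower bounds allow arbitrary penalties.

Section 2 fixes the setting. Section 3 characterizes pairwise losses, and Section 4 states the statistical bounds. Section 5 discusses related work. All proofs are in the appendix.

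## 2 Preliminaries

### 2.1 Instrumental Variable Regression

An *IV model* is a law $P$ of $U=(X,Y,Z)\in\mathcal X\times\mathbb R\times\mathcal Z$ together with a function $f^*$ such that
$$Y=f^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon]=0,\qquad \varepsilon\perp\!\!\!\perp Z.$$
It is *complete* if $\mathbb E[g(X)\mid Z]=0$ implies $g(X)=0$ almost surely. We write $(\mathbf x,\mathbf y,\mathbf z)$ for an i.i.d. sample of size $n$. For vector-valued variables, $\mathbf x_l$ and $\mathbf z_l$ are the $l$-th columns of the sample.

### 2.2 Maximum Moment Restriction

Let $k$ be a positive semidefinite kernel on $\mathcal Z$. The MMR risk (Muandet et al., 2020; Zhang et al., 2023) is
$$R_k(f)=\mathbb E[(Y-f(X))(Y'-f(X'))k(Z,Z')]=\big\|\mathbb E[(Y-f(X))k(Z,\cdot)]\big\|_{\mathcal H_k}^2,$$
where primes denote an independent copy. MMR-IV minimizes
$$(\mathbf y-f(\mathbf x))^\top W(\mathbf y-f(\mathbf x))+\Omega(f),\tag{1}$$
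where $\Omega$ is a penalty. For the V-statistic, $W$ is proportional to the kernel matrix. For the U-statistic, its diagonal is removed.

**Losses of order $m$.** A loss of order $m$ is any real function $\ell$ of $m$ observations and the predictions made at them. Its risk is
$$R_P(f)=\mathbb E\,\ell\big((U_1,f(X_1)),\dots,(U_m,f(X_m))\big),$$
with $U_1,\dots,U_m$ drawn independently from $P$. Symmetrizing $\ell$ changes neither this risk nor its U- and V-statistics.

**Proper losses.** We call $\ell$ *proper* if $R_P(f^*)\le R_P(f)$ for every function $f$ and every complete IV model with finite support.

## 3 Uniqueness of the Maximum Moment Loss

In ordinary regression, every Bregman divergence is minimized by the conditional mean (Savage, 1971), so squared error is one choice among many. IV regression is more rigid.

**Theorem 1 (Uniqueness).** *Let $\mathcal X$ and $\mathcal Z$ be infinite sets. A symmetric loss $\ell$ of order two is proper if and only if there are a positive semidefinite kernel $k$ on $\mathcal Z$ and a function $\ell_0$ such that, for all $u,u'$ and $f$,*
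$$\ell\big((u,f(x)),(u',f(x'))\big)=(y-f(x))(y'-f(x'))\,k(z,z')+\ell_0(u,u').$$
*A proper loss of order one does not depend on the prediction.*

Thus the RKHS is forced by the requirement that the loss be pairwise. There is no proper robust or non-quadratic variant, and the kernel cannot depend on the two treatments or outcomes. To improve on MMR-IV within ERM, one must change the kernel or raise the order.

## 4 Theoretical Result: Sample Complexity and Rates

From now on, objectives are measurable functions of the sample. The lower bounds do not require properness.

### 4.1 Sample Complexity with a Finite Class

Let $(X_l,Z_l)$, $l\le d$, be independent pairs of uniform signs with $\mathbb E[X_lZ_l]=1/2$. For $j\le d$ and $\theta=\pm1$, define $P_{j,\theta}$ by
$$P_{j,\theta}(X_j=x,\,Y=y,\,Z_j=z)=\tfrac18\Big(1+\tfrac12z(x+\theta y)\Big),\qquad x,y,z\in\{\pm1\},\tag{2}$$
with the other pairs independent of this triple.

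Given any value of $Z$, the error $Y-\theta X_j$ equals $-2,0,2$ with probabilities $\frac14,\frac12,\frac14$. So (2) is an IV model with $f^*=\theta e_j$, where $e_l(x)$ denotes the $l$-th coordinate of $x$. The function class is $\mathcal F_d=\{\pm e_l:l\le d\}$. The first stage is known and strong: $\mathbb E[f(X)\mid Z]=f(Z)/2$ for all $f\in\mathcal F_d$.

We consider all objectives
$$L(f)=\sum_{I\subseteq[n],\,|I|\le m}\ell_I\big((f(x_i),y_i)_{i\in I};\ \mathbf x,\mathbf z\big)+\Omega(f),\tag{3}$$
where the $\ell_I$ are arbitrary and $\Omega$ is an arbitrary deterministic real function. This covers the U- and V-statistics of every loss of order $m$. For $m=2$, it covers (1) with any matrix $W$ computed from $(\mathbf x,\mathbf z)$. Examples are the median heuristic, Nyström approximations, sieve projections and instruments learned from the first stage.

**Theorem 2 (Sample complexity of order $m$).** *There is an absolute constant $C$ such that the following hold for $n\ge m$.*

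*(i) Every objective (3) satisfies*
$$\frac1{2d}\sum_{j,\theta}P_{j,\theta}\big(L(f^*)<L(-f^*)\big)\le\frac12+C\sqrt{\frac{(3en/m)^m}{d}}.$$
*In particular, if $f^*$ is the unique minimizer with probability at least $2/3$ in every model, then $n=\Omega(md^{1/m})$.*

*(ii) For even $m$, the loss $\sum_{l\le d}\prod_{i\le m}(y_i-f(x_i))z_{il}$ is proper. If $n\ge C(d^{1/m}+m^2)(m+\log d)$, then $f^*$ uniquely minimizes its U-statistic over $\mathcal F_d$ with probability at least $0.9$.*

*(iii) If $n\ge C\log(2d)$, then $f^*$ uniquely minimizes the minimax objective $\max_l|n^{-1}\sum_i(y_i-f(x_i))z_{il}|$ over $\mathcal F_d$ with probability at least $0.9$.*

For fixed even $m$, the sample complexity is therefore $d^{1/m}$ up to a factor $\log d$. Well below this threshold, an objective prefers the true causal effect to its negative essentially no more often than a coin flip would. A sample size polylogarithmic in $d$ requires order $m=\Omega(\log d/\log\log d)$, and by (ii) this order suffices.

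A penalty with $\Omega(f)=\Omega(-f)$, such as a norm, cancels in (i). Its weight may therefore be tuned on the data in any way.

### 4.2 Rates under the Low-Entropy Condition

Assumption 3 of Zhang et al. (2023) bounds the sup-norm entropy by a multiple of $\epsilon^{-s}$ with $s\in(0,2)$. A condition of this form gives no polynomial rate for ERM.

Extend the construction to infinitely many pairs $(X_l,Z_l)$, and set
$$\omega_l=\lfloor\log_2l\rfloor+1,\qquad \beta_l=\omega_l^{-1/s},\qquad \mathcal G_s=\{0\}\cup\{\pm\beta_le_l:l\ge1\}.$$
Multiply the outcome of $P_{j,\theta}$ by $\beta_j$, so that $f^*=\theta\beta_je_j$.

**Corollary 1.** *The class $\mathcal G_s$ satisfies $\log\mathcal N(\epsilon,\mathcal G_s,\|\cdot\|_\infty)\le2\epsilon^{-s}$ for $\epsilon\in(0,1)$. There are $c,C>0$, depending only on $s$, such that the following hold.*

*(i) For every objective (3) and $n\ge\max\{m,2\}$, there is a model in which $L(-f^*)\le L(f^*)$ with probability at least $1/3$, while every $f\in\mathcal G_s\setminus\{f^*\}$ has $\|f-f^*\|_{L^2}\ge c(m\log n)^{-1/s}$.*

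*(ii) In every model, with probability at least $0.9$, every minimizer over $\mathcal G_s$ of*
$$M(f)=\sup_l\ \omega_l^{-1/2}\Big|\frac1n\sum_i(y_i-f(x_i))z_{il}\Big|$$
*has $L^2$ error at most $Cn^{-1/(2+s)}$.*

### 4.3 Exact Rates with Many Instruments

We now take one treatment and $d$ candidate instruments, as in Mendelian randomization. For $0<\mu\le1/4$, let $\mathcal M(d,\mu)$ consist of the IV models $Y=\theta X+\varepsilon$ with the following properties:

- $Z$ is uniform on $\{\pm1\}^d$, $|\theta|\le1$, and $|X|,|\varepsilon|\le2$.
- For some unknown $j$, we have $\mathbb E[X\mid Z]=\mu Z_j$, and $(X,\varepsilon,Z_j)$ is independent of the other instruments.

The concentration parameter is $\kappa=n\mu^2$. An *objective of order $m$* is now any function of $t\in[-1,1]$ of the form
$$L(t)=\sum_{|I|\le m}\ell_I\big(t;\ (x_i,y_i)_{i\in I};\ \mathcal S\big),\qquad \mathcal S=(z_i,\,x_i^2,\,x_iy_i,\,y_i^2)_{i\le n}.\tag{4}$$
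The term $I=\emptyset$ is the penalty. The weights may depend on all instruments and all squared residuals. Hence order two also includes the LIML ratio and continuously updated GMM with an uncentered weight matrix.

We measure an objective by
$$\operatorname{err}(L)=\sup\{|t-\theta|:L(t)\le L(\theta)\}.$$
This is the largest error of ERM over all hypothesis classes in $[-1,1]$ that contain $\theta$.

**Theorem 3 (Best objective of order $m$).** *Let $n\ge m\ge2$ and $\rho_m=\min\{1,\ \kappa^{-1/2}+\sqrt{d/\kappa^m}\}$.*

*(i) There is $c=c(m)>0$ such that, for every objective (4), some model in $\mathcal M(d,\mu)$ has $\operatorname{err}(L)\ge c\rho_m$ with probability at least $c$. If $L$ is continuous, the same statement holds for the distance from $\theta$ to some local minimizer. If $L$ is also convex or quadratic, it holds for a global minimizer.*

*(ii) The U-statistic of the loss*
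$$(y_1-tx_1)(y_2-tx_2)\,x_3\cdots x_m\sum_{l\le d}z_{1l}\cdots z_{ml}\tag{5}$$
*has $\operatorname{err}(L)\le C(m,\alpha)\rho_m$ with probability at least $1-\alpha$, for every $\alpha\in(0,1)$ and every model in $\mathcal M(d,\mu)$.*

For a general $f$, the risk of (5) is $\sum_l\mathbb E[XZ_l]^{m-2}\,\mathbb E[(Y-f(X))Z_l]^2$, so the loss is proper for even $m$. The extra observations serve to reweight a linear kernel toward the relevant instrument. For $m=2$, (5) gives the MMR U-statistic with a linear kernel.

The algorithms of Zhang et al. use the V-statistic because its weight matrix is positive semidefinite. This property has a statistical cost that no kernel or penalty removes.

**Theorem 4 (Best V-statistic).** *Let $\rho_V=\min\{1,\ \kappa^{-1/2}+d/\kappa\}$. Consider*
$$L(t)=(\mathbf y-t\mathbf x)^\top W(\mathbf y-t\mathbf x)+\Omega(t),$$
*where $W\succeq0$ and $\Omega$ are arbitrary and may depend on $\mathbf z$. Then Theorem 3(i) holds with $\rho_V$ in place of $\rho_m$ and an absolute constant $c$. Conversely, the linear kernel with $\Omega=0$ has $\operatorname{err}(L)\le C(\alpha)\rho_V$ with probability at least $1-\alpha$.*

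| Best objective of each type | Error tends to zero iff | Error is $O(\kappa^{-1/2})$ iff |
|---|---|---|
| MMR V-statistic | $\kappa\gg d$ | $\kappa\gtrsim d^2$ |
| MMR U-statistic | $\kappa\gg d^{1/2}$ | $\kappa\gtrsim d$ |
| Order $m$ | $\kappa\gg d^{1/m}$ | $\kappa\gtrsim d^{1/(m-1)}$ |

*Table 1: Requirements on the concentration parameter as $\kappa\to\infty$.*

The estimation problem itself is much easier. Once $\kappa\ge C\log(2d)$, Hoeffding's inequality shows that the instrument most correlated with $X$ is $Z_j$ with high probability. The ordinary IV estimator based on it has error $O_P(\kappa^{-1/2})$.

## 5 Related Work

**Kernel moment estimators.** Pairwise criteria of this kind appear in Domínguez and Lobato (2004) and Lavergne and Patilea (2013). Li, Lu and Song (2026) give root-$n$ theory in a fixed parametric model, where the U- and V-statistics are asymptotically equivalent. Beyhum, Lapenta and Lavergne (2023) prove nonparametric upper bounds without addressing optimality.

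Dikkala et al. (2020) penalize the test function because the unpenalized kernel criterion does not yield their fast rates, and they point to its suboptimality in testing (Balasubramanian, Li and Yuan, 2021). Meunier et al. (2024) prove that two-stage kernel IV is minimax optimal over RKHS smoothness classes. Wang, Zhou and Zhu (2022) learn the instrument kernel from the first stage. These refinements change the weights in a quadratic criterion. Theorem 2 applies to all such weights at once and to all higher orders.

**Elicitation.** Losses on several observations were studied by Casalaina-Martin et al. (2017). The proof of Theorem 1 uses a finite-difference form of Osband's principle (see Fissler and Ziegel, 2016). The order-one statement is related to the double-sampling problem in reinforcement learning, which Feng, Li and Liu (2019) address with a kernel loss. We know of no earlier characterization of pairwise losses for IV regression.

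**Many instruments.** For particular estimators, the thresholds $\kappa\gg d$ and $\kappa\gg\sqrt d$ are due to Chao and Swanson (2005). Deleting the diagonal is the jackknife idea of Angrist, Imbens and Krueger (1999). Our order-two upper bounds are versions of these results.

Mikusheva and Sun (2022) show that $\kappa\gg\sqrt d$ is necessary for every procedure when the first stage is unrestricted. Their argument does not apply to sparse first stages, where selection succeeds with logarithmic dependence on $d$ (Belloni et al., 2012). Our lower bounds show that ERM of bounded order remains polynomial in $d$ even there.

**Higher-order statistics.** U-statistics for $\ell_m$ norms, as in Theorem 2(ii), are used for testing by He et al. (2021). The exponent $1/m$ is what a low-degree moment calculation in the style of Brennan et al. (2021) would suggest. Such calculations do not by themselves bound error probabilities (see Hsieh et al., 2026), and an arbitrary loss obeys no moment inequality. We obtain probability bounds by conditioning on a part of the sample whose law is the same in all models. This places every objective in a polynomial space of controlled dimension.

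## 6 Conclusion and Discussion

The MMR loss is the only way to write IV regression as pairwise ERM. Raising the order to $m$ reduces the dependence on the number of candidates to $d^{1/m}$, and no kernel, penalty or loss of that order does better.

The bounds also indicate what a method must do to escape them. It can tune the instruments on all the outcomes, as adversarial methods do. In Section 4.1, it can evaluate $f$ away from the sampled treatments, for example by integrating it against the first stage. In Section 4.3, it can select instruments in a separate step.

Two gaps remain. Theorem 2 is sharp only up to a logarithmic factor, and only for even $m$. The failure probability in Theorem 3(i) is a constant that decreases with $m$.

## Appendix: Detailed Proofs

### A.1 Proof of Theorem 1

Sufficiency follows from the norm representation of $R_k$. We prove necessity.

**Removing completeness.** Let $(P,f^*)$ be any finitely supported IV model. Construct $P'$ with the same $f^*$ and the same error law, taking $X$ uniform on the support of $P_X$ and independent of $\varepsilon$. Let $Z$ be an injective function of $X$ with values outside the support of $P_Z$.

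Then $(1-t)P+tP'$ is a complete IV model for $t\in(0,1)$. Its risks are polynomials in $t$, so letting $t\to0$ gives $R_P(f^*)\le R_P(f)$.

**Notation.** Write $v=(x,y,z,a)$ for an observation with prediction $a$, and $r=y-a$ for its residual. Let $B$ be the bilinear extension of $\ell$ to finitely supported signed measures on such points.

Call a finitely supported probability measure $Q$ *valid* if $a$ is a function of $x$ on its support, and $r$ is centered and independent of $z$. We have shown that changing the prediction function of a valid $Q$ cannot decrease $B(Q,Q)$.

**An embedding.** Let $Q$ be valid. Let $\pi$ be a finitely supported probability measure whose atoms share one prediction and one treatment $x$, where $x$ does not occur in $Q$. Let $\nu$ be the symmetrized law of $r$ under $\pi$, and use subscripts for marginals. For some $c>0$ and all $t\in(0,1)$,
$$\big((1-t)Q_r+t\nu\big)\otimes\big((1-t)Q_z+t\pi_z\big)\ \ge\ (1-t)^2Q_{r,z}+ct^2\pi_{r,z}.$$
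Place the excess mass at each $(r,z)$ on a point $(x_{r,z},r,z,0)$, using distinct unused treatments $x_{r,z}$ that do not depend on $t$. Call this measure $N_t$. Then
$$Q_t=(1-t)^2Q+ct^2\pi+N_t\tag{6}$$
is valid, is supported in a fixed finite set, and tends to $Q$ as $t\to0$.

**Step 1: linearity in the other residual.** Let $v$ and $\tilde v$ differ only in their predictions. Take $\pi=\delta_v$ in (6) and change the prediction at $x$. This gives
$$2B(\delta_{\tilde v}-\delta_v,Q_t)+ct^2B(\delta_{\tilde v}-\delta_v,\delta_{\tilde v}-\delta_v)\ge0.$$
Let $t\to0$, and then exchange $v$ and $\tilde v$. With $D=(\delta_{\tilde v}-\delta_v)/(\tilde r-r)$, we obtain $B(D,Q)=0$ for every valid $Q$ that avoids $x$. We call $D$ a *difference at $(x,z)$*.

Put $\varphi(v')=B(D,\delta_{v'})$ for points with $x'\ne x$. If $r'=0$, then $\delta_{v'}$ is valid, so $\varphi(v')=0$.

Next, suppose $v_1,v_2$ have the same instrument, distinct treatments other than $x$, and residuals $r_1>0>r_2$. Then $(r_1\delta_{v_2}-r_2\delta_{v_1})/(r_1-r_2)$ is valid, so $\varphi(v_1)/r_1=\varphi(v_2)/r_2$. Since $\mathcal X$ is infinite, a chain of such pairs joins any two points with the same instrument and nonzero residuals. Hence, for some function $A$,
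$$B(D,\delta_{v'})=r'A(D,z')\qquad\text{whenever }x'\ne x.\tag{7}$$

**Step 2: the kernel.** Let $D,D'$ be differences at $(x,z)$ and $(x',z')$ with $x\ne x'$. By (7) and symmetry,
$$A(D,z')=B(D,D')=A(D',z).$$
Any two differences with instrument $z$ can be compared with a common $D'$ at an unused treatment. Thus $A(D,z')=k(z,z')$ for a symmetric function $k$. By (7), the function $\ell_0(v,v')=\ell(v,v')-rr'k(z,z')$ does not depend on either prediction when $x\ne x'$.

**Step 3: equal treatments.** Take $\pi$ as in (6), and let $\pi_a$ be $\pi$ with common prediction $a$. Put
$$E(a)=\iint\ell_0\,d\pi_a\,d\pi_a,\qquad \bar k=\iint k\,d\pi_z\,d\pi_z.$$
Embed $\pi_a$ in a valid measure with weight $w>0$, and change its prediction to $b$. The $k$-part of the risk changes from $0$ to $w^2(a-b)^2\bar k$. By Step 2, the remainder changes by $w^2(E(b)-E(a))$.

The total change is nonnegative for all $a,b$. So $|E(a)-E(b)|\le\bar k(a-b)^2$, and $E$ is constant. Apply this to $\delta_v$, $\delta_{v'}$ and $(\delta_v+\delta_{v'})/2$. It follows that $\ell_0(v,v')$ does not depend on the common prediction when $x=x'$.

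**Step 4: positivity.** The uniform measure on points $(x_i,0,z_i,0)$ with distinct $x_i$ is valid. Changing the predictions to $a_i$ gives $\sum_{i,i'}a_ia_{i'}k(z_i,z_{i'})\ge0$.

Finally, let $g$ be a proper loss of order one. Then $g(v)+g(v')$ is a proper loss of order two. For this loss $B(D,D')=0$, because differences have total mass zero. Hence $k=0$, and $g$ does not depend on the prediction. ∎

### A.2 Auxiliary Lemmas

We use two forms of hypercontractivity (O'Donnell, 2014, Theorems 9.21 and 10.21). Let $p$ be a polynomial of degree at most $t$ in independent signs.

- If the signs are uniform, then $\|p\|_q\le(q-1)^{t/2}\|p\|_2$ for $q\ge2$.
- If their means lie in $[-\frac12,\frac12]$, then $\|p\|_4\le6^{t/2}\|p\|_2$.

The first two lemmas are standard consequences.

**Lemma 1.** *Let $p$ be multilinear and homogeneous of degree $t$, with coefficient vector $\hat p$. Let $\xi_i$ be independent and centered, with $|\xi_i|\le b$. For $\Lambda>0$,*
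$$P\Big(|p(\xi)|>\big(eb\sqrt{2+\Lambda/t}\big)^t\|\hat p\|_2\Big)\le e^{-\Lambda-2t}.$$

*Proof.* Given $\xi$, draw independent signs $\sigma_i$ with means $\xi_i/b$. Unconditionally they are independent and uniform, and $p(\xi)=b^t\mathbb E[p(\sigma)\mid\xi]$. Thus $\|p(\xi)\|_q\le b^tq^{t/2}\|\hat p\|_2$. Apply Markov's inequality with $q=2+\Lambda/t$. ∎

**Lemma 2.** *Let $p$ have degree at most $m$ in independent signs with means in $[-\frac12,\frac12]$, and let $c_0=36^{-m}/16$. Then $P\big(p\le\mathbb Ep-c_0\operatorname{sd}(p)\big)\ge c_0$.*

*Proof.* We may assume $\operatorname{sd}(p)>0$. The standardized variable $g=(p-\mathbb Ep)/\operatorname{sd}(p)$ has $\mathbb Eg^4\le36^m$, so $\mathbb E|g|\ge6^{-m}$ by Hölder's inequality. Its negative part has mean at least $6^{-m}/2$ and second moment at most one. The Paley–Zygmund inequality gives $P(g\le-6^{-m}/4)\ge c_0$. ∎

For a vector $z$ and a set $A\subseteq[n]$, write $z^A=\prod_{i\in A}z_i$.

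**Lemma 3.** *Let $\mathbf z_1,\dots,\mathbf z_d$ be independent and uniform on $\{\pm1\}^n$. For fixed real numbers $\gamma=(\gamma_A)_{A\subseteq[n]}$, define*
$$\Gamma(\gamma)=\sup_{\|q\|_2\le1}\frac1d\sum_j\Big|\sum_Aq_A\gamma_A\mathbf z_j^A\Big|.$$
*Then $\mathbb E\Gamma(\gamma)\le\|\gamma\|_\infty+2\|\gamma\|_2/\sqrt d$. Moreover, for all Euclidean vectors $q_A$,*
$$\frac1d\sum_j\Big\|\sum_Aq_A\gamma_A\mathbf z_j^A\Big\|\le2\Gamma(\gamma)\Big(\sum_A\|q_A\|^2\Big)^{1/2}.$$

*Proof.* Put $\phi_j=(\gamma_A\mathbf z_j^A)_A$. The monomials are orthonormal, so $\mathbb E|\langle q,\phi_j\rangle|\le\|\gamma\|_\infty$. By symmetrization and the contraction principle, the expected supremum of the centered average is at most
$$2\,\mathbb E\Big\|\frac1d\sum_j\sigma_j\phi_j\Big\|\le\frac{2\|\gamma\|_2}{\sqrt d},$$
where the $\sigma_j$ are independent uniform signs.

For the second claim, write $\|v\|=\sqrt{\pi/2}\,\mathbb E|\langle g,v\rangle|$ with $g$ standard Gaussian. Apply the definition of $\Gamma$ to the scalars $\langle g,q_A\rangle$, and then use Jensen's inequality. ∎

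### A.3 Proof of Theorem 2

**(i)** The law of $(\mathbf x,\mathbf z)$ is the same in all models, so we draw it once. Given this draw, generate independently for each $(j,\theta)$ an outcome vector $\mathbf y^{j,\theta}$ from its conditional law under $P_{j,\theta}$.

This conditional law depends only on the columns $(\mathbf x_j,\mathbf z_j)$. Moreover, $(X_j,Y)$ is uniform by (2). Hence, for each fixed $\theta$, the variables
$$V_j^\theta=(\mathbf x_j,\mathbf y^{j,\theta}),\qquad j\le d,$$
are independent and uniform on $(\{\pm1\}^2)^n$.

Define $\tau_j=\Omega(e_j)-\Omega(-e_j)$ and
$$p(\mathbf a,\mathbf y)=\sum_{|I|\le m}\Big[\ell_I\big((-a_i,y_i)_{i\in I};\mathbf x,\mathbf z\big)-\ell_I\big((a_i,y_i)_{i\in I};\mathbf x,\mathbf z\big)\Big].$$
The event $L(f^*)<L(-f^*)$ is $p(V_j^+)>\tau_j$ under $P_{j,+}$, and $p(V_j^-)<\tau_j$ under $P_{j,-}$.

The function $p$ is random, but it is common to all models. It always lies in the fixed space $\mathcal V$ spanned by functions of at most $m$ of the $n$ pairs $(a_i,y_i)$. This space has dimension
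$$D=\sum_{t\le m}\binom nt3^t\le(3en/m)^m.$$
The fraction of the $2d$ models in which the event occurs is therefore at most
$$\frac12+\frac1{2d}\sup_{p\in\mathcal V}\sum_j\Big[\mathbf 1\{p(V_j^+)>\tau_j\}-\mathbf 1\{p(V_j^-)>\tau_j\}\Big].$$

For fixed $p$, the two indicators have the same expectation. Adding and subtracting it leaves two centered empirical processes, each with independent summands. Both are indexed by the sets $\{(v,\tau):p(v)>\tau\}$, which form a class of VC dimension at most $D+1$.

On any $d$ points, the Rademacher average of such a class is at most $C\sqrt{D/d}$ (Vershynin, 2018, Section 8.3). Symmetrization now proves (i).

**(ii)** The risk is $\sum_l\mathbb E[(Y-f(X))Z_l]^m$. It is nonnegative and vanishes at $f^*$, so the loss is proper.

Write $U_t(\xi)=\binom nt^{-1}\sum_{|I|=t}\xi^I$ and $r_i=y_i-f(x_i)$. Then $L(f)=\sum_lU_m((r_iz_{il})_i)$. Put
$$\Lambda=\log(60d),\qquad\eta=3e\sqrt{(2m+\Lambda)/n}.$$
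For large $C$, the assumption on $n$ gives $\eta\le1/(10m)$ and $\eta d^{1/(2m)}\le1/6$.

Fix $f=\pm e_{j'}$. The columns $\mathbf z_l$ with $l\notin\{j,j'\}$ are independent of the residuals. Given the residuals, their total contribution is a homogeneous polynomial in uniform signs, with coefficient norm at most $\sqrt d\,2^m(m/n)^{m/2}$. By Lemma 1, its absolute value is at most $\sqrt d\,\eta^m\le2^{-m}/8$, except with probability $e^{-\Lambda}$.

For $l\in\{j,j'\}$, write $r_iz_{il}=\nu+\xi_i$ with $\xi_i$ centered and $|\xi_i|\le3$. Here $\nu=0$ if $f=f^*$, and $|\nu|\ge1/2$ otherwise. By Lemma 1, $|U_t(\xi)|\le\eta^t$ for all $1\le t\le m$, except with probability $e^{-\Lambda}$. The identity $U_m(\nu+\xi)=\sum_t\binom mt\nu^{m-t}U_t(\xi)$ then gives
$$|U_m(\nu+\xi)-\nu^m|\le(|\nu|+\eta)^m-|\nu|^m.$$
The right side is at most $|\nu|^m/4$ when $|\nu|\ge1/2$, and at most $2^{-m}/8$ when $\nu=0$.

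Thus $L(f^*)\le2^{-m}/4$, while $L(f)\ge\frac58\,2^{-m}$ for every $f\ne f^*$. The total exceptional probability is at most $6de^{-\Lambda}=0.1$.

**(iii)** The population objective is zero at $f^*$ and at least $1/2$ elsewhere. By Hoeffding's inequality, all $2d^2$ sample moments are within $1/5$ of their means with probability at least $0.9$. ∎

### A.4 Proof of Corollary 1

At most $2^{1+\epsilon^{-s}}$ elements of $\mathcal G_s$ have sup-norm greater than $\epsilon$. This gives the entropy bound.

**(i)** The block $\{l:\omega_l=\omega\}$ has size $d=2^{\omega-1}$. Choose the smallest $\omega$ for which the bound in Theorem 2(i) is at most $2/3$. Then $\omega\le Cm\log n$.

Condition on all pairs outside this block. Since $\beta_l$ is constant on the block, Theorem 2(i) applies after rescaling. Averaging over the conditioning gives a model in the block in which $L(-f^*)\le L(f^*)$ with probability at least $1/3$. By orthonormality of the $e_l$, every other element of $\mathcal G_s$ is at distance at least $\omega^{-1/s}$ from $f^*$.

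**(ii)** Let $P_n$ be the empirical measure. Hoeffding's inequality and a union bound show that, with probability at least $0.9$, for all $l\le l'$,
$$|P_n[\varepsilon Z_l]|,\ |(P_n-P)[YZ_l]|\le C\sqrt{\omega_l/n},\qquad|(P_n-P)[X_{l'}Z_l]|\le C\sqrt{\omega_{l'}/n}.$$
In particular, $M(f^*)\le C/\sqrt n$.

Let $f=\pm\beta_{l'}e_{l'}\ne f^*$ and put $l=\min\{j,l'\}$. If $f=0$, put $l=j$. In both cases,
$$|\mathbb E[(Y-f(X))Z_l]|\ge\beta_l/2,\qquad \|f-f^*\|_{L^2}\le2\beta_l.$$
Since $\beta_{l'}\sqrt{\omega_{l'}}\le1$ and $\omega_l^{-1/2}=\beta_l^{s/2}$, we have
$$M(f)\ge\tfrac12\beta_l^{1+s/2}-2C/\sqrt n.$$
Thus $M(f)\le M(f^*)$ implies $\beta_l\le C'n^{-1/(2+s)}$. ∎

### A.5 Proof of Theorem 3

In this proof, constants depend only on $m$ unless stated otherwise.

**(i) Reduction to a test.** Let $\Delta=c_1\rho_m$, with $c_1\le1/8$ chosen below. For $h\in\{\Delta,\Delta/2\}$, put $T=L(-h)-L(h)$. We say that $T$ *fails* if $\theta T\le0$.

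It suffices to find, for each $h$, a model with $\theta=\pm\Delta$ in which $T$ fails with probability bounded below. To see this, take $\theta=\Delta$; the other sign is symmetric.

- For $h=\Delta$, failure gives $\operatorname{err}(L)\ge2\Delta$.
- For $h=\Delta/2$, failure implies that a continuous $L$ attains its minimum over $[-1,\Delta/2]$ at a point below $\Delta/2$. This point is a local minimizer, and it is global if $L$ is convex. A concave quadratic has a global minimizer at $\pm1$.

**The models.** Define $P_j^\pm$, with $\theta=\pm\Delta$, as follows. Given $Z$, the pair $(X,Y)$ has density
$$1+\mu Z_j(x+\theta y)\in[\tfrac12,\tfrac32]$$
with respect to the uniform law on the circle $x^2+y^2=2$. Then $\mathbb E[X\mid Z]=\mu Z_j$. A reflection of the circle fixes $y-\theta x$ and negates $x+\theta y$. Hence $\varepsilon=Y-\theta X$ has a symmetric conditional law that does not depend on $Z$, and $P_j^\pm\in\mathcal M(d,\mu)$.

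For one observation, $\chi^2(P_j^+,P_j^-)\le8\mu^2\Delta^2$. By Pinsker's inequality, the two sample laws are within $2\Delta\sqrt\kappa$ in total variation. Therefore
$$\text{if }\Delta\le1/(4\sqrt\kappa),\text{ every statistic fails with probability at least }1/4\text{ under }P_j^+\text{ or }P_j^-.\tag{8}$$
This settles the cases $\kappa\le1$ and $d\le\kappa^{m-1}$. From now on, assume $\kappa>1$ and $d>\kappa^{m-1}$. Then $1+\sqrt{\kappa^m/d}\le3/\rho_m$.

**Conditioning.** Draw $w_i=(w_{i1},w_{i2})$ independently and uniformly on the circle, independently of $\mathbf z$. Given $(\mathbf w,\mathbf z)$, draw independent signs $\sigma_i$ with means
$$b_{ji}^\pm=\mu z_{ij}(w_{i1}\pm\Delta w_{i2})\in[-\tfrac12,\tfrac12].$$
Setting $(x_i,y_i)=\sigma_iw_i$ produces a sample from $P_j^\pm$.

The law of $(\mathbf w,\mathbf z)$ is common to all models, and $(\mathbf w,\mathbf z)$ determines $\mathcal S$. Conditionally on it, (4) gives
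$$T=p(\sigma)=\sum_{|S|\le m}p_S\,\sigma^S,$$
with the same polynomial $p$ in every model. Its conditional mean under $P_j^\pm$ is $p(b_j^\pm)$. Let $s_j$ be its conditional standard deviation under $P_j^+$.

Call $j$ *good* if the conditional failure probability is below $c_0$ under both $P_j^+$ and $P_j^-$. For good $j$, Lemma 2 applied to $p$ and $-p$ gives $p(b_j^+)>c_0s_j$ and $p(b_j^-)<0$. Hence
$$c_0s_j<p(b_j^+)-p(b_j^-).\tag{9}$$

**An event that does not depend on the objective.** Define
$$\gamma_A=\mu^{|A|}\prod_{i\in A}(w_{i1}+\Delta w_{i2})\qquad(1\le|A|\le m-1),$$
$$\gamma'_A=\frac{\mu^{|A|}}\Delta\Big[\prod_{i\in A}(w_{i1}+\Delta w_{i2})-\prod_{i\in A}(w_{i1}-\Delta w_{i2})\Big]\qquad(1\le|A|\le m),$$
and set all other entries to zero. We have $|\gamma_A|\le(2\mu)^{|A|}$ and $|\gamma'_A|\le2m(2\mu)^{|A|}$. Thus $\|\gamma\|_2^2\le C\kappa^{m-1}\le Cd$ and $\|\gamma'\|_2^2\le C\kappa^m$.

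Apply Lemma 3 given $\mathbf w$, and then Markov's inequality. With probability at least $1/2$,
$$\Gamma(\gamma)\le C,\qquad\Gamma(\gamma')\le C/\rho_m.\tag{10}$$

**Fewer than half of the indices are good.** Suppose that (10) holds and that at least $d/2$ indices are good. Let $\bar s$ be the average of $s_j$ over the good indices, and put $N_t=(\sum_{|S|=t}p_S^2)^{1/2}$.

We have $p(b_j^+)-p(b_j^-)=\Delta\sum_Sp_S\gamma'_S\mathbf z_j^S$. Averaging (9) over the good indices therefore gives
$$c_0\bar s<2\Delta\,\Gamma(\gamma')\sum_{t=1}^mN_t.\tag{11}$$

We next bound the $N_t$ in terms of $\bar s$. For $b=b_j^+$, expand $p$ in the products $\prod_{i\in S}(\sigma_i-b_i)$. These are orthogonal, with second moments at least $(3/4)^m$. The coefficient of the product indexed by $S$ is
$$p_S+\sum_{A\ne\emptyset,\ A\cap S=\emptyset}p_{S\cup A}\,b^A.$$

Fix $1\le t\le m$. For $1\le|A|\le m-t$, define the vector $q_A=(p_{S\cup A}\mathbf 1\{S\cap A=\emptyset\})_{|S|=t}$. Keep only the terms $|S|=t$ in the variance $s_j^2$. The triangle inequality then gives
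$$N_t\le(4/3)^{m/2}s_j+\Big\|\sum_Aq_A\gamma_A\mathbf z_j^A\Big\|,\qquad\text{where}\quad\sum_A\|q_A\|^2=\sum_{t'>t}\binom{t'}tN_{t'}^2.$$
Average over the good indices, and use Lemma 3 and (10). This yields
$$N_t\le C\bar s+C\sum_{t'>t}N_{t'}.$$
Downward induction from $t=m$ shows that $\sum_{t=1}^mN_t\le C\bar s$.

Now (11) implies $c_0\bar s<Cc_1\bar s$, which is impossible for small $c_1$. So on the event (10), at least half of the indices are not good. The failure probability averaged over the $2d$ models is then at least $c_0/8$. This proves (i).

**(ii)** We have $L(t)-L(\theta)=A(t-\theta)^2-2B(t-\theta)$, where $A$ and $B$ are the U-statistics of
$$x_1\cdots x_m\sum_lz_{1l}\cdots z_{ml}\qquad\text{and}\qquad\varepsilon_1x_2\cdots x_m\sum_lz_{1l}\cdots z_{ml}.$$
When $A>0$, this gives $\operatorname{err}(L)\le2|B|/A$.

Given the treatments and errors, the terms with $l\ne j$ are centered and uncorrelated. Each has second moment at most $4^m/\binom nm$.

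For $l=j$, write $x_iz_{ij}=\mu+\xi_i$ and expand the products. Both $\xi_i$ and $\varepsilon_iz_{ij}$ are centered and bounded. Apart from the constant $\mu^m$ in $A$, every term is $\mu^{m-q}$ times a bounded, completely degenerate U-statistic of some order $1\le q\le m$. Such a U-statistic has second moment at most $Cn^{-q}$. Consequently,
$$\mathbb E(A-\mu^m)^2+\mathbb EB^2\le C\mu^{2m}\Big(\sum_{q=1}^m\kappa^{-q}+d\kappa^{-m}\Big).\tag{12}$$

If $\rho_m$ is below a small constant depending on $(m,\alpha)$, then $\kappa\ge1$ and the right side is at most $C\mu^{2m}\rho_m^2$. Chebyshev's inequality gives $A\ge\mu^m/2$ and $|B|\le C(m,\alpha)\mu^m\rho_m$ with probability at least $1-\alpha$. Otherwise, the trivial bound $\operatorname{err}(L)\le2$ suffices. ∎

### A.6 Proof of Theorem 4

**Lower bound.** We use the same reduction, with $\Delta=c_1\rho_V$ and $c_1\le1/8$. If $d\le\sqrt\kappa$, then (8) applies. So assume $d>\sqrt\kappa$, which gives $1+\kappa/d\le3/\rho_V$. The statistic $T$ is a positive multiple of $\mathbf x^\top W\mathbf y-\tau$, for some $\tau$ that depends only on $\mathbf z$.

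Let $\xi$ be a sign with $\mathbb E[\xi\mid Z]=\mu Z_j$, and let $\eta$ be a uniform sign independent of $(\xi,Z)$. The two models
$$X=\xi-\eta,\qquad Y=\pm(\Delta X+\eta)$$
belong to $\mathcal M(d,\mu)$. Write $\xi,\eta$ also for the sample vectors. Then $\mathbf x^\top W\mathbf y=\pm H$, where
$$H=\Delta\,\xi^\top W\xi+(1-2\Delta)\,\xi^\top W\eta-(1-\Delta)\,\eta^\top W\eta.$$
The two failure events are $H\le\tau$ and $H\le-\tau$. At least one of them occurs whenever $H\le0$.

Choose $j$ uniformly at random. With probability at least $1/2$, the sign matrix $\mathbf z$ satisfies $\|\mathbf z\|_{\rm op}^2\le C(n+d)$ (Vershynin, 2018, Theorem 4.4.5). On this event,
$$\mathbb E[\xi^\top W\xi\mid\mathbf z]\le\operatorname{tr}W+\frac{\mu^2}d\operatorname{tr}(W\mathbf z\mathbf z^\top)\le C'(1+\kappa/d)\operatorname{tr}W.$$
For small $c_1$, Markov's inequality gives $\Delta\,\xi^\top W\xi\le\operatorname{tr}W/4$ with conditional probability at least $1/2$.

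Given $(j,\xi,\mathbf z)$, the variable $\eta^\top W\eta$ is nonnegative, with mean $\operatorname{tr}W$ and second moment at most $3(\operatorname{tr}W)^2$. By the Paley–Zygmund inequality, it is at least $\operatorname{tr}W/2$ with probability at least $1/12$. By the symmetry $\eta\mapsto-\eta$, this bound and $\xi^\top W\eta\le0$ hold together with probability at least $1/24$.

All these events together imply $H\le0$, so $P(H\le0)\ge1/96$. Hence $T$ fails with probability at least $1/192$ in some model.

**Upper bound.** Take $W=\mathbf z\mathbf z^\top/n^2$. As before, we may assume that $\rho_V$ is below a small constant depending on $\alpha$. Write $L(t)-L(\theta)=A_V(t-\theta)^2-2B_V(t-\theta)$.

By Chebyshev's inequality, $A_V\ge(P_n[XZ_j])^2\ge\mu^2/4$ with probability at least $1-16/\kappa$. Separating the diagonal gives $|B_V|\le|B|+4d/n$, where $B$ is the order-two statistic in (12). Therefore $2|B_V|/A_V\le C(\alpha)(\kappa^{-1/2}+d/\kappa)$ with probability at least $1-\alpha$. ∎
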